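# A short proof of Massé's limit theorem for the Tukey depth process, with a converse

Claude

*Autonomous unpublished manuscript*

Massé (2004) proved, under a local regularity condition, that the empirical Tukey depth process converges weakly on every closed set whose rough points are isolated. We give a short proof, assuming only that hyperplanes have probability zero. It rests on a monotone family of Lipschitz maps and a deterministic compactness argument. Under the same assumption, the method identifies all closed sets on which convergence to Massé's limit holds. Under his local regularity condition, it also shows that the process is never asymptotically tight on the whole space.

*Keywords:* Brownian bridge; Dini's theorem; empirical process; Tukey depth; weak convergence

## 1. Introduction

Write $U$ for the unit sphere of $\mathbb{R}^d$, and put $H[x,u]:=\{y: u\cdot y\ge u\cdot x\}$ for $x\in\mathbb{R}^d$ and $u\in U$. Following Tukey (1975), the centrality of $x$ relative to a probability distribution $F$ is measured by its *depth*

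$$D(x):=\inf_{u\in U}FH[x,u].$$

Replacing $F$ by the empirical distribution $\hat F_n$ of $n$ independent observations from $F$ gives the sample depth $D_n$. The *empirical depth process* is

$$L_n(x):=n^{1/2}[D_n(x)-D(x)].$$

For background, see Donoho and Gasko (1992), Rousseeuw and Ruts (1999) and Zuo and Serfling (2000).

The basic limit theorem for $L_n$ is due to Massé (2004, Theorem 2.1), who applied it to a multivariate trimmed mean. At each point of positive depth, he covers $U$ by closed sets that each contain just one minimizing direction. His local regularity condition supplies these coverings. He selects an empirical minimizer in every set, and controls the selections by asymptotic equicontinuity, the uniform strong law, Egoroff's theorem and a subsequence argument along varying sample outcomes. Francisci and Vidyashankar (2024, Proposition 2) adapt this proof to point processes, in the case of unique minimizing directions.

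A second line of work treats optimal values in general. For fixed $x$, the limit of $L_n(x)$ follows from the directional differentiability of a minimum (Danskin 1967; Shapiro 1991; Cárcamo *et al.* 2020). Molchanov and Nagy (2026, Theorem 7.3) argue in this way for a related depth. The difficulty is uniformity in $x$. Firpo *et al.* (2021) show that differentiability can fail in the uniform norm, and note that, for continuous functions on compact sets, it requires the pointwise derivative to be continuous. In stochastic control, Chen *et al.* (2026, Theorem 2.7) obtain directional differentiability and a functional limit theorem when the set of minimizers is lower hemicontinuous. Massé's hypotheses do not imply that property (Example 3.1), and his index sets may be unbounded. Empirical depth processes are also studied by Arcones *et al.* (2006); we have not been able to consult that paper, and our comparisons do not extend to it.

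The proof given here starts from the observation that $L_n=J_n(\nu_n)$, where $\nu_n$ is the empirical process and the $J_n$ are non-random Lipschitz maps that increase with $n$. They lie below the map $J$ that defines the limit, so

$$J_m(\nu_n)\le L_n\le J(\nu_n),\qquad m\le n. \tag{1}$$

For fixed $m$, both bounds are fixed continuous functions of $\nu_n$. It remains to show that they come together on each path of the Brownian bridge as $m\to\infty$, and a variant of the classical proof of Dini's theorem does this. No covering, empirical minimizer, equicontinuity estimate, strong law, Egoroff argument or delta method is needed, and neither is local regularity. The only result taken from empirical process theory is the central limit theorem for half-spaces, which Massé also uses.

Section 2 states the theorem and two converse results. Section 3 gives the elementary continuity properties that we need, with examples. The proofs are in Section 4. The complete proof of Massé's theorem consists of Propositions 3.1 and 3.2 and Section 4.2.

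## 2. Limit theorems for the empirical depth

Let $\mathcal H$ consist of the closed half-spaces and, for convenience, the empty set. Give it the pseudometric $\rho(H,H'):=F(H\Delta H')$. Our standing assumption is:

**(S)** Every hyperplane has $F$-probability zero.

Define the *excess* of a direction and the set of *minimal directions* by

$$e(x,u):=FH[x,u]-D(x)\ge0,\qquad V(x):=\{u\in U:e(x,u)=0\}.$$

Under (S), $V(x)$ is non-empty and compact (Proposition 3.1). In Massé's terminology, $x$ is *smooth* if $D(x)=0$ or $V(x)$ is a singleton, and *rough* otherwise. His local regularity condition is:

**(LR)** Condition (S) holds, and $V(x)$ is finite or equal to $U$ whenever $D(x)>0$.

The space $\ell^\infty(T)$ of bounded real functions on $T$ carries the uniform norm $\|\cdot\|_T$. Weak convergence, written $\rightsquigarrow$, outer probability $P^*$ and asymptotic tightness are as in van der Vaart and Wellner (1996, Chapter 1). Put

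$$\mathcal C:=\{\phi\in\ell^\infty(\mathcal H):\ \phi\text{ is }\rho\text{-continuous and }\phi(\emptyset)=0\}.$$

The central limit theorem for the Vapnik–Chervonenkis class $\mathcal H$ (Pollard 1984, Theorem VII.21) states that

$$\nu_n:=n^{1/2}(\hat F_n-F)\rightsquigarrow\nu_F\quad\text{in }\ell^\infty(\mathcal H). \tag{2}$$

Here the Brownian bridge $\nu_F$ is a tight, Borel measurable, centred Gaussian element with covariance $F(H\cap H')-FH\,FH'$, and it can be taken to have all its paths in $\mathcal C$.

For $\phi\in\ell^\infty(\mathcal H)$, abbreviate $\phi(H[x,u])$ to $\phi(x,u)$, and set

$$J(\phi)(x):=\inf_{v\in V(x)}\phi(x,v).$$

The following is Theorem 2.1 of Massé (2004), with (LR) weakened to (S).

**Theorem 2.1.** *Assume* (S), *and let $A\subseteq\mathbb R^d$ be a closed set none of whose accumulation points is rough. Then $J(\nu_F)$ is a tight Borel measurable element of $\ell^\infty(A)$, $\|L_n-J(\nu_n)\|_A\to0$ in outer probability, and*

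$$L_n\rightsquigarrow J(\nu_F)\quad\text{in }\ell^\infty(A).$$

Two special cases follow at once.

**Corollary 2.2.** *Under* (S), *the finite-dimensional distributions of $L_n$ converge to those of $J(\nu_F)$. On a closed set of smooth points, $L_n$ converges weakly to the centred Gaussian process $x\mapsto\nu_F(x,v_x)$, where $v_x$ is any element of $V(x)$.*

The exact requirement on $A$ is that minimal half-spaces can be approximated from neighbouring points:

**(C)** If $x_k\to x$ in $A$ and $v\in V(x)$, there are $v_k\in V(x_k)$ with $\rho(H[x_k,v_k],H[x,v])\to0$.

**Theorem 2.3.** *Assume* (S), *and let $A\subseteq\mathbb R^d$ be closed. The following are equivalent:*

(a) *$A$ satisfies* (C);

(b) *$L_n\rightsquigarrow J(\nu_F)$ in $\ell^\infty(A)$;*

(c) *$\{L_n\}$ is asymptotically tight in $\ell^\infty(A)$.*

**Theorem 2.4.** *If $F$ satisfies* (LR), *then $\{L_n\}$ is not asymptotically tight in $\ell^\infty(\mathbb R^d)$.*

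*Remark 2.1.* Massé (2004, Theorem 2.4) reaches the last conclusion for $d=2$. Besides (LR), he assumes that some rough point is a limit of smooth points, and imposes a condition on the law of $J(\nu_F)$ at that point. Theorems 2.3 and 2.4 play no part in the proof of Theorem 2.1.

## 3. Continuity properties and examples

The first proposition is well known (see Massé 2004, Proposition 4.5; Zuo and Serfling 2000). The second uses the argument of the maximum theorem of Berge (1963). We prove both.

**Proposition 3.1.** *Assume* (S), *and let $\phi\in\mathcal C$. Then $\phi(\cdot,\cdot)$, $D$ and $e$ are continuous, each $V(x)$ is non-empty and compact, and $D(x)\to0$ as $|x|\to\infty$.*

*Proof.* If $(x_k,u_k)\to(x,u)$, the indicator of $H[x_k,u_k]$ converges to that of $H[x,u]$ outside the null set $\partial H[x,u]$. By dominated convergence,

$$\rho(H[x_k,u_k],H[x,u])\to0. \tag{3}$$

Hence $\phi(x,u)$ and $FH[x,u]$ are jointly continuous. As $U$ is compact, the infimum $D(x)$ is attained and is continuous in $x$. The claims about $e$ and $V(x)$ follow. Finally, $D(x)\le FH[x,x/|x|]\le F\{y:|y|\ge|x|\}$ for $x\neq0$. □

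**Proposition 3.2.** *Assume* (S), *and let $\phi\in\mathcal C$. Then $J(\phi)$ is continuous at every smooth point.*

*Proof.* Let $x$ be smooth. Then $\phi(x,\cdot)$ is constant on $V(x)$, since either $V(x)$ is a singleton or all the corresponding half-spaces are at distance zero from $\emptyset$. Let $x_k\to x$, and choose $v_k\in V(x_k)$ with $J(\phi)(x_k)=\phi(x_k,v_k)$. Every subsequence has a further subsequence along which $v_k$ converges to some $v$. By continuity, $e(x,v)=0$ and, along it, $J(\phi)(x_k)\to\phi(x,v)=J(\phi)(x)$. □

*Example 3.1.* Let $F$ be uniform on a square, and let $A$ be one of its sides. Every point of $A$ has depth zero and is therefore smooth. The set $V(x)$ is a singleton inside the side and a quarter circle at its endpoints. Thus $V$ is not lower hemicontinuous on $A$. This is why (C) compares half-spaces through $\rho$ and not through their directions.

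*Example 3.2.* Let $F$ be the law of two independent standard Cauchy variables, whose depth was computed by Rousseeuw and Ruts (1999). Here

$$FH[x,u]=\frac12-\frac1\pi\arctan\frac{u\cdot x}{|u_1|+|u_2|}.$$

At $x=(t,t)$ with $t>0$, the set $V(x)$ is the quarter circle $\{u\in U:u_1,u_2\ge0\}$. So (LR) fails, although (S) holds and Theorem 2.1 applies. Theorem 2.3 also gives convergence on the ray $\{(t,t):t\ge1\}$: all its points are rough, but $V$ is constant on it, so (C) follows from (3).

## 4. Proofs

### 4.1. Facts on weak convergence

We use the following standard facts, the last of them only for Theorem 2.3.

**Proposition 4.1** (van der Vaart and Wellner 1996, Theorems 1.3.4, 1.3.6 and 1.5.4, Lemma 1.10.2). *Let $X_n,Y_n$ be arbitrary maps from a probability space into $\ell^\infty(T)$, and let $X$ be a tight Borel measurable element of $\ell^\infty(T)$.*

(i) *If $X_n\rightsquigarrow X$, then $\limsup_nP^*(X_n\in K)\le P(X\in K)$ for every closed set $K$.*

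(ii) *If $X_n\rightsquigarrow X$, then $g(X_n)\rightsquigarrow g(X)$ for every continuous map $g$ into a metric space.*

(iii) *If $X_n\rightsquigarrow X$ and $\|X_n-Y_n\|_T\to0$ in outer probability, then $Y_n\rightsquigarrow X$.*

(iv) *$X_n\rightsquigarrow X$ if and only if $\{X_n\}$ is asymptotically tight and its finite-dimensional distributions converge to those of $X$.*

### 4.2. Proof of the main theorem

For $m\ge1$ and $\phi\in\ell^\infty(\mathcal H)$, replace the constraint $e(x,u)=0$ in the definition of $J$ by a penalty:

$$J_m(\phi)(x):=\inf_{u\in U}\{\phi(x,u)+m^{1/2}e(x,u)\}.$$

Since $\nu_n(x,u)+n^{1/2}e(x,u)=n^{1/2}(\hat F_nH[x,u]-D(x))$, we have $L_n=J_n(\nu_n)$. Since $e(x,\cdot)$ is non-negative and vanishes on $V(x)$,

$$-\|\phi\|_{\mathcal H}\le J_1(\phi)\le J_2(\phi)\le\dots\le J(\phi)\le\|\phi\|_{\mathcal H}.$$

This proves (1). The inequality $|\inf a-\inf b|\le\sup|a-b|$ shows that $J_m$ and $J$ are 1-Lipschitz maps from $\ell^\infty(\mathcal H)$ to $\ell^\infty(A)$, for any $A$.

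**Lemma 4.2.** *Assume* (S). *Let $A$ be closed, let $\phi\in\mathcal C$, and suppose that the restriction of $J(\phi)$ to $A$ is upper semicontinuous. Then $\|J(\phi)-J_m(\phi)\|_A\to0$.*

*Proof.* Fix $\epsilon>0$. The set

$$B:=\{(x,u)\in A\times U:\ \phi(x,u)\le J(\phi)(x)-\epsilon\}$$

is closed, and $e>0$ on $B$ by the definition of $J$.

We claim that $e\ge\delta$ on $B$ for some $\delta>0$. By continuity of $\phi$ at $\emptyset$, choose $\eta>0$ such that $|\phi(H)|<\epsilon/2$ whenever $FH\le2\eta$. If $D(x)\le\eta$ and $e(x,u)\le\eta$, this bound applies to $H[x,u]$ and to every $H[x,v]$ with $v\in V(x)$, so $(x,u)\notin B$. The closed set $B\cap\{e\le\eta\}$ therefore lies in the bounded set $\{D>\eta\}\times U$, and is compact. The continuous positive function $e$ is bounded away from zero on it, which proves the claim.

As soon as $m^{1/2}\delta\ge2\|\phi\|_{\mathcal H}$, we have

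$$\phi(x,u)+m^{1/2}e(x,u)\ge J(\phi)(x)-\epsilon,\qquad (x,u)\in A\times U.$$

Indeed, on $B$ the left-hand side is at least $\|\phi\|_{\mathcal H}$, and off $B$ its first term suffices. Taking the infimum over $u$ gives $J(\phi)-\epsilon\le J_m(\phi)\le J(\phi)$ on $A$. □

*Proof of Theorem 2.1.* Each point of $A$ is smooth or isolated in $A$. By Proposition 3.2, the restriction of $J(\phi)$ to $A$ is therefore continuous for every $\phi\in\mathcal C$, and Lemma 4.2 applies to every path of $\nu_F$.

For fixed $m$ and $\epsilon>0$, the set $\{\phi:\|J(\phi)-J_m(\phi)\|_A\ge\epsilon\}$ is closed in $\ell^\infty(\mathcal H)$. By (1), (2) and Proposition 4.1(i),

$$\begin{aligned}\limsup_nP^*(\|J(\nu_n)-L_n\|_A\ge\epsilon)&\le\limsup_nP^*(\|J(\nu_n)-J_m(\nu_n)\|_A\ge\epsilon)\\&\le P(\|J(\nu_F)-J_m(\nu_F)\|_A\ge\epsilon).\end{aligned}$$

The last probability tends to zero as $m\to\infty$, by Lemma 4.2. Hence $\|L_n-J(\nu_n)\|_A\to0$ in outer probability. Since $J$ is continuous, $J(\nu_F)$ is tight and Borel measurable, and $J(\nu_n)\rightsquigarrow J(\nu_F)$. Proposition 4.1(iii) gives $L_n\rightsquigarrow J(\nu_F)$. □

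### 4.3. Proofs of the converse results

The idea that a discontinuous limit obstructs uniform convergence appears in Massé (2004) and in Firpo *et al.* (2021). We combine it with a standard Gaussian regression, of the kind used by Kim and Pollard (1990) to prove uniqueness of maximizers. The displacement of a deepest point in the proof of Theorem 2.4 is modelled on arguments of Donoho and Gasko (1992) and Rousseeuw and Ruts (1999).

*Proof of Theorem 2.3.* Statements (b) and (c) are equivalent by Corollary 2.2 and Proposition 4.1(iv), since $J(\nu_F)$ is tight and Borel measurable for any $A$.

Assume (a). Let $\phi\in\mathcal C$ and $x_k\to x$ in $A$. Choose $v\in V(x)$ attaining $J(\phi)(x)$, and take $v_k$ as in (C). Then $J(\phi)(x_k)\le\phi(x_k,v_k)\to J(\phi)(x)$. Thus Lemma 4.2 applies to every path of $\nu_F$, and the second paragraph of the proof of Theorem 2.1 gives (b).

Assume (b). The bounded continuous functions form a closed subspace $C_b(A)$ of $\ell^\infty(A)$. The map $J_n$ is 1-Lipschitz, and it sends $\mathcal C$ into $C_b(A)$ by Proposition 3.1 and the compactness of $U$. Therefore

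$$\operatorname{dist}(L_n,C_b(A))\le\operatorname{dist}(\nu_n,\mathcal C).$$

The right-hand side converges weakly to zero, and the left-hand side to $\operatorname{dist}(J(\nu_F),C_b(A))$. So the restriction of $J(\nu_F)$ to $A$ is almost surely continuous.

Suppose that (C) fails. Then there are $x_k\to x$ in $A$, $v\in V(x)$ and $\eta>0$ such that $\rho(H[x_k,w],H[x,v])\ge\eta$ for all $k$ and all $w\in V(x_k)$. Put

$$r(w):=\rho(H[x,w],H[x,v]),\qquad W:=\{w\in V(x):r(w)\ge\eta\},\qquad Z:=\nu_F(x,v).$$

By (3), $W$ is compact and contains every limit point of any sequence $w_k\in V(x_k)$. In particular, it is non-empty. On a path for which $J(\nu_F)$ is continuous on $A$, let $w_k$ attain $J(\nu_F)(x_k)$ and pass to a limit point $w\in W$. This gives $\nu_F(x,w)=J(\nu_F)(x)\le Z$. Hence

$$\min_{w\in W}\nu_F(x,w)\le Z\quad\text{almost surely.} \tag{4}$$

As $W$ is non-empty, $\eta\le2D(x)$, while (S) gives $D(x)\le1/2$. So $Z$ has variance $\sigma^2=D(x)(1-D(x))>0$. For $w\in W$, the half-spaces $H[x,w]$ and $H[x,v]$ have equal probability, whence $\operatorname{cov}(\nu_F(x,w)-Z,Z)=-r(w)/2$. The continuous Gaussian process

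$$Y(w):=\nu_F(x,w)-Z+\frac{r(w)}{2\sigma^2}Z,\qquad w\in W,$$

is therefore independent of $Z$. Choose $c>0$ with $P(\min_WY>-c)>0$. With positive probability, both $\min_WY>-c$ and $Z<-2\sigma^2c/\eta$. On that event, $\nu_F(x,w)-Z>0$ for every $w\in W$, contradicting (4). □

*Proof of Theorem 2.4.* By Theorem 2.3, it suffices to show that (C) fails for $A=\mathbb R^d$. Suppose that it holds.

The barycentre of $F$ restricted to a ball of positive probability has positive depth, so $\alpha^*:=\sup D>0$. By Proposition 3.1, the set

$$M:=\{(x,v):D(x)=\alpha^*,\ v\in V(x)\}$$

is non-empty and compact. Choose $(x,v)\in M$ minimizing $v\cdot x$, and put

$$z:=\int_{H[x,v]}\frac{y-x}{1+|y-x|}\,F(\mathrm dy),\qquad x_k:=x-z/k.$$

If $\rho(H[x,w],H[x,v])=0$, the integral may be taken over $H[x,w]$, and (S) gives $w\cdot z>0$. In particular, $v\cdot z>0$.

By (C), there are $w_k\in V(x_k)$ with $\rho(H[x_k,w_k],H[x,v])\to0$. Pass to a subsequence along which $w_k\to w$. Then $\rho(H[x,w],H[x,v])=0$ by (3), so $w_k\cdot z>0$ for large $k$. For such $k$ we have $H[x,w_k]\subseteq H[x_k,w_k]$, and

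$$\alpha^*\le FH[x,w_k]\le FH[x_k,w_k]=D(x_k)\le\alpha^*.$$

Thus $D(x_k)=\alpha^*$ and $w_k\in V(x)$. We check that $v\in V(x_k)$ for large $k$ in both cases allowed by (LR).

Suppose first that $V(x)=U$. Opposite half-spaces have probabilities summing to one, so $\alpha^*=1/2$. For the same reason, $D(x_k)=1/2$ forces $V(x_k)=U$.

Suppose next that $V(x)$ is finite. Then $w_k=w$ for large $k$, and it is enough to show that $w=v$. We have $w\ne-v$, because opposite half-spaces are at distance one. If also $w\ne v$, there are infinitely many unit vectors $u=av+bw$ with $a,b>0$. For each of them, $H[x,u]$ lies in $H[x,v]\cup H[x,w]$, a set of probability $\alpha^*$. They would all belong to $V(x)$, which is impossible.

In both cases $(x_k,v)\in M$ for large $k$. But $v\cdot x_k<v\cdot x$, contrary to the choice of $(x,v)$. □
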